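# Limits of Model Selection Based on Parameter Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiang and Liu (2004) select a model from one full-model estimate and its estimated variance, without returning to the data. We determine how weak a signal any such method can handle when the estimate comes from least squares in a possibly misspecified linear regression. There are $n$ i.i.d. observations, $p$ covariates with $n^{\kappa}\le p\le n^{1-\kappa}$ for a fixed $\kappa>0$, and at most $s$ nonzero coefficients. We assume well-conditioned second moments and light-tailed errors and leverages, and we allow indicator covariates. Given the estimate and its sandwich variance, the minimax coefficient size needed for consistent selection has order $\sqrt{\log n/n}+p/n$, even when $s=1$. If the design matrix and the residual vector up to one overall sign are also given, the order is $\sqrt{\log n/n}+\sqrt{ps}/n$. Supplying that sign reduces it to $\sqrt{\log n/n}$. Wald-type cost functions attain the first two orders. For $p\le n^{2/3-\kappa}$, the Jiang–Liu procedure itself, with a suitable penalty, is rate optimal among all rules that use its input.

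Keywords: Minimax lower bound; Misspecified regression; Model selection; Sandwich estimator; Summary statistics; Wald statistic.

AMS classification codes: 62C20; 62J05; 62B15

## 1 INTRODUCTION

A regression analysis is usually passed on as a vector of estimates and a variance matrix. When the probability model is in doubt, the matrix is the sandwich estimate. Jiang and Liu (2004) showed that this output suffices for consistent model selection when the number of parameters is fixed. They minimize a penalized Wald statistic over a short list of models ranked by Z-statistics, and nothing has to be refitted. One could try to improve their method with a better penalty, a better search, a bias correction, or an exact posterior given the output. *How much can any of these achieve, as long as the original data stay out of reach?*

We answer this for least squares without a correct model, the setting of the regression step in their Section 5.4. Let there be $p$ covariates, at most $s$ of which have nonzero coefficients. Assume $n^\kappa\le p\le n^{1-\kappa}$ and the eigenvalue and tail condition (R) of Section 2. Theorem 1 gives the order of the coefficient size needed for uniformly consistent selection.

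| Input to the selection rule | Threshold |
|---|---|
| Estimate and sandwich variance | $\sqrt{\log n/n}+p/n$ |
| Estimate, design matrix, and residuals up to one overall sign | $\sqrt{\log n/n}+\sqrt{ps}/n$ |
| Original data | $\sqrt{\log n/n}$ |

In this setting, therefore, the Jiang–Liu input matches the rate of the original data if and only if $p=O(\sqrt{n\log n})$. Sparsity does not change the first threshold. The second threshold is attained with the classical variance formula, so for sparse models the robust variance can be less informative than the nonrobust one. The second input also determines the other usual variance estimates, and it differs from the original data by one bit.

It is known that least squares can have a bias of order $p/n$ under misspecification, and that the data can be used to correct it. Our lower bounds show that the reported output cannot be used in this way, although the sandwich matrix has about $p^2/2$ distinct entries, which may far exceed $n$.

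**Example** (*Strata with unequal slopes*). Regress $Y$ on a covariate $T$ and on indicators of $p-1$ strata. Suppose that $T$ and $Y$ have mean zero in each stratum, so that all indicators are irrelevant. Let their covariance in stratum $k$ be $c_k^2$. Fitting an indicator uses one degree of freedom, so a stratum with $N_k$ observations contributes $(N_k-1)c_k^2$ on average to the numerator of the slope estimate, instead of $N_kc_k^2$. The resulting bias involves $n^{-1}\sum_kc_k^2$, which has order $p/n$. Now multiply all rows of one stratum by a constant. Its share of the bias changes, but the estimate and sandwich variance of a regression within that stratum do not. The first lower bound is built on this invariance.

Section 2 states the theorems and reviews earlier work. Sections 3 and 4 give the two lower-bound constructions, and Section 5 discusses their scope. Proofs are in the Appendix.

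## 2 MODEL SELECTION

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. copies of $(X,Y)\in\mathbb R^p\times\mathbb R$. Define
$$\Sigma=EXX^T,\qquad \beta=\Sigma^{-1}EXY,\qquad \varepsilon=Y-X^T\beta,\qquad J=E\varepsilon^2XX^T .$$
We do not assume $E(\varepsilon|X)=0$. The *true model* is $M_0=\{j:\beta_j\ne0\}$. Write $|\cdot|$ for the Euclidean norm or the size of a set, and $a_n\prec b_n$ for $a_n/b_n\to0$.

Put $R=\max(1,|\varepsilon|,|X|/\sqrt p)$. Our regularity condition is
$$\Sigma\succeq I/L,\qquad J\succeq I/L,\qquad Ee^{R^2/L}\le L,\qquad E\big(e^{R^2/L}XX^T\big)\preceq LI. \tag{R}$$
Here $L$ is any fixed number above a sufficiently large absolute constant. The condition covers sub-Gaussian $X$ and $\varepsilon$ with well-conditioned $\Sigma$ and $J$. It also allows standardized indicators of categories with probabilities of order $1/p$. Throughout the paper,
$$n^\kappa\le p\le n^{1-\kappa}\ \text{ for a fixed }\kappa>0,\qquad 1\le s\le p. \tag{1}$$
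Let $\mathcal P(s,\delta)$ be the class of distributions that satisfy (R), have $|M_0|\le s$, and have $|\beta_j|\ge\delta$ for all $j\in M_0$.

Denote the design matrix by $\mathbf X$, the least squares estimate by $\hat\beta$, and the residual vector by $\hat e$. The sandwich estimate is
$$\hat V=(\mathbf X^T\mathbf X)^{-1}\Big(\sum_i\hat e_i^2X_iX_i^T\Big)(\mathbf X^T\mathbf X)^{-1}.$$
Moore–Penrose inverses are used if $\mathbf X^T\mathbf X$ is singular, which has vanishing probability. We compare three *inputs*:
$$\mathcal I_1=(\hat\beta,\hat V),\qquad \mathcal I_2=(\hat\beta,\mathbf X,\hat e\hat e^T),\qquad \mathcal I_3=(X_i,Y_i)_{i=1}^n .$$
Each is a function of the next. The minimax misselection probability is
$$\mathrm{err}_k(\delta)=\inf_{\hat M}\ \sup_{P\in\mathcal P(s,\delta)}P\{\hat M(\mathcal I_k)\ne M_0\}.$$
The rules $\hat M$ may be randomized and may depend on $n,p,s,\delta,L,\kappa$. Define
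$$\delta_3=\sqrt{\frac{\log n}{n}},\qquad \delta_2=\delta_3+\frac{\sqrt{ps}}n,\qquad \delta_1=\delta_3+\frac pn .$$

**Theorem 1** (*Three Thresholds*). *Assume (1). There is a constant $c=c(\kappa)>0$ such that, for $k=1,2,3$:*

*(i) if $\delta\le c\delta_k$, then $\liminf_n\mathrm{err}_k(\delta)\ge1/3$;*

*(ii) if $\delta_k\prec\delta$, then $\mathrm{err}_k(\delta)\to0$.*

For instance, if $p=n^{3/4}$ and $s=n^{1/2}$, the thresholds have orders $n^{-1/4}$, $n^{-3/8}$ and $n^{-1/2}\sqrt{\log n}$.

The first two thresholds are attained by cost functions of the Jiang–Liu form. For a positive definite matrix $U$, let
$$C(M)=\inf_{b\in\Theta_M}(\hat\beta-b)^TU^{-1}(\hat\beta-b)+|M|h_n,$$
where $\Theta_M$ is the space of vectors supported on $M$. The *Z-scope* consists of the empty model and, for each $j$, the model formed by the $j$ largest values of $|\hat\beta_i|/\sqrt{U_{ii}}$.

**Theorem 2** (*Optimal Cost Functions*). *Assume (1) and one of the following:*

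*(a) $U=I/n$ and $k=1$;*

*(b) $U=\hat V$, $k=1$ and $p\le n^{2/3-\kappa}$;*

*(c) $U=(\mathbf X^T\mathbf X)^{-1}$ and $k=2$.*

*If $n\delta_k^2\prec h_n\prec n\delta^2$, then $M_0$ is the unique minimizer of $C(M)$ over all subsets with probability tending to one, uniformly over $\mathcal P(s,\delta)$. In cases (a) and (b), the search may be restricted to the Z-scope.*

Case (b) is the procedure of Jiang and Liu. Their requirement $1\prec h_n\prec n$ becomes $\log n+p^2/n\prec h_n\prec n\delta^2$. In that range of $p$, no other use of $(\hat\beta,\hat V)$ improves the order of the signal it needs.

### 2.1 Related Works

Wald statistics were used for selection by Sommer and Huggins (1996), and ranking by $t$-statistics by Zheng and Loh (1995). Wang and Leng (2007) apply the lasso to the same quadratic form. Theorem 1 limits all such methods when their input is $\mathcal I_1$ or $\mathcal I_2$.

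The closest earlier results concern the $p/n$ bias of particular estimators; see Mammen (1993) and Cattaneo, Jansson and Ma (2019). Chang, Kuchibhotla and Rinaldo (2023) correct the least squares bias for $p$ up to about $n^{2/3}$. Lin, Su, Mou, Ding and Wainwright (2024) show that plug-in Z-estimators can break down beyond $p\asymp\sqrt n$, and that the jackknife reaches about $n^{2/3}$. Agrawalla, Balasubramanian and Ghosal (2025) obtain normal approximations for stochastic gradient descent with $p$ nearly linear in $n$. All these remedies use the individual observations, and the negative results leave open a correction computed from the output.

Li, Cai and Li (2022) prove lower bounds for summary data in a correctly specified regression. Their loss arises because the Gram matrix comes from a second sample. Our summaries come from one sample, and $\mathcal I_2$ contains the exact Gram matrix. We know of no earlier lower bound of order $p/n$ or $\sqrt{ps}/n$ for all rules based on $\mathcal I_1$ or $\mathcal I_2$. These two bounds are the main contribution. The threshold $\delta_3$ is the familiar one (see Wainwright, 2009) and serves as a benchmark.

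Several tools are borrowed. Lower bounds from priors with matching moments go back to Lepski, Nemirovski and Spokoiny (1999). Our weights are extrapolation weights of the kind used in the generalized jackknife (Schucany, Gray and Owen, 1971). The skewed densities follow Azzalini (1985), and the expansion in Lemma 4 is of the type studied by Götze and Hipp (1978). Kakwani (1967) used the evenness of variance estimates in the residuals to prove unbiasedness; we use it for a lower bound. Lemma 3 uses the median device of Nemirovsky and Yudin (1983).

## 3 WHAT THE SANDWICH DOES NOT REPORT

We develop the Example into two priors that produce nearly the same distribution of $(\hat\beta,\hat V)$.

*A skewed pair.* Let $\psi(x)=\{\sin x-\tfrac12e^{3/2}\sin2x\}/4$, so that $|\psi|<1$. For $\theta\in\{\frac12,1\}$, let $\Xi$ have the $N(0,1)$ density multiplied by $1+\theta\psi$. For standard normal $G$ we have $E(G\sin aG)=ae^{-a^2/2}$ and $E(G^3\sin aG)=(3a-a^3)e^{-a^2/2}$. Hence
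$$E\Xi=0,\qquad E\Xi^2=1,\qquad E\Xi^3=\theta\tau,\qquad E\Xi^4=3,\qquad\text{where }\tau=\tfrac34e^{-1/2}. \tag{2}$$
Put $T^\circ=\Xi+G_1$ and $Y^\circ=\Xi+G_2$, with independent standard normal $G_1,G_2$.

*Two distributions of types.* Let $K=\lceil3/\kappa\rceil$. Solving a Vandermonde system gives weights $\rho(l)$ on the nodes $l\in\{1,1+1/K,\dots,2\}$ with $\sum_l\rho(l)l^j=\mathbf 1(j=1)$ for $0\le j\le K$. Define a signed measure on *types* $(l,\theta)$ by $\nu(l,1)=\rho(l)$ and $\nu(l,\frac12)=-2\rho(l)$. For every function $f$,
$$\int l^jf(\theta)\,d\nu=0\quad(j=0,2,3,\dots,K),\qquad \int l\theta\,d\nu=0,\qquad \int\frac l\theta\,d\nu=-3. \tag{3}$$
The positive and negative parts of $\nu$ have equal mass. Normalize them to probability measures $\nu_0$ and $\nu_1$.

*The strata.* Let $q=p-1$ and $\eta=\{q/(\varphi n)\}^{1/2}$, where $\varphi$ is a small absolute constant. Fix a $C^\infty$ density $\chi$ supported in $[-1,1]$ with finite Fisher information. Under prior $j\in\{0,1\}$, draw the following independently for $k=1,\dots,q$:

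- a type $(l_k,\theta_k)$ from $\nu_j$;
- positive numbers $\lambda_k,r_k$ such that $\log\lambda_k^2$ and $\log(r_k\lambda_k)$ are independent with density $\chi$.

Set
$$m_k=(l_k\eta)^{-2},\qquad c_k^2=r_kl_k/\theta_k,\qquad z_k=c_k\lambda_k^{-1}\sqrt{n/m_k}.$$
The first covariate is $T$. An observation belongs to stratum $k$ with probability $m_k/n$. In that case $(T,Y)=c_k(T^\circ,Y^\circ)$ with $\theta=\theta_k$, covariate $k+1$ equals $z_k$, and the other covariates vanish. The strata have total probability $\varphi'\le\varphi$.

*The reference group.* With the remaining probability, $T=\alpha$, $Y=(\mu+\sigma G)/\alpha$ with $G$ standard normal, and the other covariates vanish. The prior draws $(\omega,\sigma)$ independently and uniformly from $[1,2]^2$. Let $u_j$ be the mean of $n^{-1}\sum_kc_k^2$ under prior $j$, and put $b_j=u_j/(1+2u_j)$. Given the drawn parameters, $\alpha>0$ and $\mu$ are determined by
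$$ET^2=1+2u_j+\omega/\sqrt n,\qquad E(TY)=b_jET^2. \tag{4}$$
Thus $\alpha^2=1+O(\varphi)+o(1)$ and $\mu=O(\varphi)+o(1)$.

The matrix $\Sigma$ is diagonal and $\beta=(b_j,0,\dots,0)^T$. Finally, under both priors, replace the response by $Y-b_0T$.

**Proposition 1** (*One Variable Against None*). *Assume (1). For a suitable absolute constant $\varphi$ and all large $n$, both priors are supported on distributions satisfying (R). Under prior 0, $M_0=\emptyset$. Under prior 1, $M_0=\{1\}$ and $|\beta_1|\ge c(\kappa)p/n$ with $c(\kappa)>0$. The two marginal laws of $(\hat\beta,\hat V)$ are within $1/5+o(1)$ in total variation.*

The mechanism is visible in (3). A stratum contributes to the bias in proportion to $l/\theta$. The law of its entries in the output has an expansion in powers of $l\eta$, whose first-order term depends on the type only through $l\theta$. The priors agree on every term up to order $K$ but have different biases.

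## 4 THE MISSING SIGN

The input $\mathcal I_2$ determines every variance estimate that is a function of $(\hat\beta,\mathbf X,\hat e)$ and is even in $\hat e$. This includes the classical, sandwich, leverage-corrected, jackknife and bootstrap variances. It also determines the residual sum of squares at every coefficient vector, and hence the usual AIC, BIC and lasso path. It omits only whether the responses are $\mathbf X\hat\beta+\hat e$ or $\mathbf X\hat\beta-\hat e$.

Let $s\ge2$ and $\pi=s/(4p)$. Take $Z\sim N(0,I_{s-1})$ and $Z'\sim N(0,I_{p-s})$, and define three groups.

| Probability | $X$ | $f$ |
|---|---|---|
| $\pi$ | $\pi^{-1/2}(1,Z,0)$ | $+1$ |
| $\pi$ | $\pi^{-1/2}(1,0,0)$ | $-1$ |
| $1-2\pi$ | $(0,0,Z')$ | $0$ |

Then $E(Xf)=0$. Nevertheless, the sample regression of $f$ on $X$ has first coefficient near $-b$, where
$$b=\frac{\sqrt\pi\,(s-1)}{2n\pi-s+1}\ \ge\ \frac{\sqrt{ps}}{2n}\qquad\text{for large }n. \tag{5}$$
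Draw $\gamma\in[1,2]^{s-1}$ with i.i.d. coordinates from a smooth density with finite Fisher information. For $0<a\le1$ and an independent standard normal $G$, compare
$$Y=X^T(0,\gamma,0)+(af+G)\qquad\text{with}\qquad Y=X^T(-2ab,\gamma,0)-(af+G). \tag{6}$$
Reversing the errors reverses the bias and leaves $\hat e\hat e^T$ unchanged. The change in $\beta_1$ compensates for the change in bias.

**Proposition 2** (*The Value of One Bit*). *Assume (1) and $s\ge2$.*

*(i) For each $\zeta>0$ there is $c>0$ such that $\delta\le c\sqrt{ps}/n$ implies $\liminf_n\mathrm{err}_2(\delta)\ge\frac12-\zeta$.*

*(ii) If $\delta_3\prec\delta\prec\sqrt{ps}/n$, then $\mathrm{err}_2(\delta)\to\frac12$, whereas $\mathrm{err}_3(\delta)\to0$.*

In the range of (ii), it is asymptotically minimax to guess the sign by tossing a coin.

## 5 DISCUSSION

For least squares under (R) and (1), selection from the estimate and its sandwich variance loses nothing in rate up to $p\asymp\sqrt{n\log n}$. Beyond that dimension, a better rate requires a different input. Reporting the Gram matrix helps when the model is sparse. When $ps\succ n\log n$, reaching the rate of the original data also requires a statistic that is not even in the residuals. None of this conflicts with the fixed-dimensional theorems of Jiang and Liu.

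The bounds are worst-case statements, and both constructions use misspecification. Proposition 1 uses indicator covariates, and we have not proved it for sub-Gaussian designs. The design in Proposition 2 is sub-Gaussian when $s\asymp p$, but the nuisance coefficients have order one, so the variance of $Y$ grows with $s$. We do not treat other estimating equations or $p$ proportional to $n$.

## APPENDIX: PROOFS OF THE THEOREMS

We write $\|\cdot\|$ for the operator norm and $|\cdot|_\infty$ for the maximum norm. In the upper bounds, orders in probability hold along every sequence of distributions satisfying (R), and hence uniformly. Put
$$\xi=n^{-1}\sum_iX_i\varepsilon_i,\qquad \hat\Sigma=n^{-1}\mathbf X^T\mathbf X,\qquad \tilde J=n^{-1}\sum_i\varepsilon_i^2X_iX_i^T.$$

**Lemma 1** (*Moment Bounds*). *Assume (R) and (1). Let $B$ be a nonrandom $p\times p$ matrix with $\|B\|=O(1)$ and rank at most $d$. Then:*

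*(a) $\|\hat\Sigma-\Sigma\|+\|\tilde J-J\|=O_P(n^{-\kappa/3})$;*

*(b) $|B\xi|_\infty=O_P(\delta_3)$, $\max_i|X_i^TB\xi|=o_P(1)$, and $E(X_1^TB\xi)^4=O(p^2/n^2)$;*

*(c) $|(\hat\Sigma-\Sigma)B\xi|+|(\tilde J-J)B\xi|=O_P(\sqrt{pd}/n)$.*

**Lemma 2** (*Comparison of Costs*). *Let $|\beta_j|\ge\delta$ on $M_0$, and let $\hat A=(nU)^{-1}\succeq aI$ with $a>0$. Suppose $b^*\in\Theta_{M_0}$ and $\hat A(\hat\beta-b^*)=v+v'$, where $v$ vanishes on $M_0$. Suppose $|b^*-\beta|_\infty$, $|v|_\infty$ and $|v'|$ are at most $\lambda\le\delta/2$. If $M$ omits $i$ members of $M_0$ and contains $j$ other indices, then*
$$C(M)-C(M_0)\ge i(na\delta^2/8-h_n)+jh_n-4n\lambda^2(j+1)/a .$$

**Lemma 3** (*Original Data*). *Under (R) and (1), there is an estimator $\tilde\beta(\mathcal I_3)$ with $|\tilde\beta-\beta|_\infty=O_P(\delta_3)$.*

The last lemma concerns one stratum of Section 3. Take $N$ copies of $(\Xi,T^\circ,Y^\circ)$ and an independent pair $(\lambda,r)$ as in that section. Let $w_i^\circ=T_i^\circ-\bar T^\circ$ and $e_i^\circ=Y_i^\circ-\bar Y^\circ$. For $m>0$ and real $t$, define
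$$x_0=\sqrt m\,\bar\Xi,\qquad x_1=\frac mN,\qquad x_2=\frac m{N^2}\sum_i(e_i^\circ-tw_i^\circ)^2,\qquad x_3=\frac1{\theta N}\sum_i(e_i^\circ-tw_i^\circ)^2w_i^\circ,$$
$$\mathcal O(t)=\big(\lambda\sqrt m\,\bar T^\circ,\ \lambda\sqrt m\,\bar Y^\circ,\ \lambda^2x_2,\ r\lambda x_3\big). \tag{7}$$
Set $\mathcal O(t)=0$ if $N=0$.

**Lemma 4** (*One Stratum*). *Let $N$ be Poisson with mean $m=\epsilon^{-2}$. For measurable $g$ with $|g|\le1$, there are coefficients not depending on $\epsilon$ such that, as $\epsilon\to0$,*
$$Eg\{\mathcal O(0)\}=\Lambda_0(g)+\epsilon\,\theta\,\Lambda_1(g)+\sum_{j=2}^K\epsilon^j\Lambda_j(g,\theta)+O(\epsilon^{K+1}).$$
*The remainder is uniform in $g$, and $\Lambda_0,\Lambda_1$ do not depend on $\theta\in\{\frac12,1\}$.*

**Remark 1** (*Consistency of the Sandwich*). For $p\le n^{2/3-\kappa}$, the proof of Theorem 2 shows that $n\hat V$ is consistent in operator norm under (R). Proposition 1 therefore applies even where variance estimation is consistent.

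**Remark 2** (*Larger Dimensions*). For $p>n^{2/3-\kappa}$ we make no claim about the cost with $U=\hat V$. There the threshold $\delta_1$ is attained by case (a), which simply thresholds $\hat\beta$.

**Proof of Lemma 1:**

Condition (R) gives $E\{R^{2j}(u^TX)^2\}\le j!L^{j+1}$ for unit vectors $u$. It also gives $E\max_iR_i^{2j}=O(\log^jn)$ for fixed $j$.

Let $A_i$ be either $X_iX_i^T-\Sigma$ or $\varepsilon_i^2X_iX_i^T-J$. Then $\|A_i\|\le CpR_i^4$ and $\|EA_i^2\|\le Cp$. For independent centered symmetric $p\times p$ matrices with $p\ge2$, the main theorem of Tropp (2016) gives
$$E\Big\|\sum_iA_i\Big\|\le C\Big(\log p\,\Big\|\sum_iEA_i^2\Big\|\Big)^{1/2}+C\log p\,\big(E\max_i\|A_i\|^2\big)^{1/2}.$$
After division by $n$, this is $O(\sqrt{p\log n/n}+p\log^3n/n)$, which proves (a).

For unit $u$ and $j\ge2$, we have $E|\varepsilon u^TX|^j\le(j-1)!L^jp^{(j-2)/2}$. Bernstein's inequality gives $P(|u^T\xi|>C\delta_3)\le n^{-2}$, and expanding the fourth power gives $E(u^T\xi)^4\le C/n^2$. A union bound proves the first claim in (b). In $X_i^TB\xi$, the term from observation $i$ is at most $CR_i^3p/n$ in absolute value. Apply the two preceding bounds to the remaining terms, conditionally on $X_i$. Since $|X_i|\le R_i\sqrt p$, the other two claims follow.

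For (c), put $v_i=BX_i\varepsilon_i$. Then $E|v_1|^2\le Cd$ and $E|A_1v_1|^2\le Cp^2d$. Both $E|A_1v_2|^2$ and $|EA_1v_1|^2$ are at most $\|EA_1^2\|E|v_1|^2\le Cpd$. Two products $A_iv_j$ with $i\neq j$ are orthogonal unless their index sets coincide. Hence
$$E\Big|\sum_{i,j}A_iv_j\Big|^2\le C(n^2pd+np^2d)\le Cn^2pd .$$
Divide by $n^4$. $\square$

**Proof of Lemma 2:**

Let $Q(b)=(\hat\beta-b)^T\hat A(\hat\beta-b)$. For $b\in\Theta_M$, put $x=b-b^*$. At most $j$ coordinates contribute to $x^Tv$, so
$$Q(b)-Q(b^*)\ge a|x|^2-2\lambda(\sqrt j+1)|x|\ge a|x|^2/2-4\lambda^2(j+1)/a .$$
Now use $|x|^2\ge i\delta^2/4$ and $C(M_0)\le nQ(b^*)+|M_0|h_n$. $\square$

**Proof of Lemma 3:**

Split the sample into $\lceil16\log n\rceil$ groups. Split each group into $K+1$ batches of a common size $n'\asymp n/\log n$, where $K=\lceil3/\kappa\rceil$. Within a group, let batch 0 give the normalized Gram matrix $\hat\Sigma_0$ and the least squares estimate $\beta^{(0)}$. For $j=1,\dots,K$, set
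$$\beta^{(j)}=\beta^{(j-1)}+\hat\Sigma_0^{-1}\frac1{n'}\sum_{i\in\text{batch }j}X_i\big(Y_i-X_i^T\beta^{(j-1)}\big).$$
Lemma 1(a) and $E|\xi|^2=O(p/n)$ apply with $n'$ in place of $n$. Thus, with probability tending to one, $\|I-\hat\Sigma_0^{-1}\Sigma\|\le n^{-\kappa/4}$ and $|\beta^{(0)}-\beta|\le1$. Condition on such a batch 0.

The errors $d_j=\beta^{(j)}-\beta$ satisfy
$$d_j=(I-\hat\Sigma_0^{-1}\Sigma)d_{j-1}+\hat\Sigma_0^{-1}\zeta_j ,$$
where $\zeta_j$ is the batch average of $X(\varepsilon-X^Td_{j-1})$, centered given the earlier batches. Put $s_j=\|Ed_jd_j^T\|$. For $X$ independent of $d_{j-1}$,
$$E\{(X^Td_{j-1})^2XX^T\}\preceq s_{j-1}E(|X|^2XX^T)\preceq Cps_{j-1}I .$$
Therefore $s_j\le(n^{-\kappa/2}+Cp/n')s_{j-1}+C/n'$. Since $s_0\le1$, we obtain $s_K\le C/n'$.

Each coordinate of $d_K$ is thus at most $C\delta_3$ in absolute value with unconditional probability at least $3/4$. Let $\tilde\beta$ be the coordinatewise median of $\beta^{(K)}$ over the groups. By Hoeffding's inequality, each coordinate violates this bound with probability at most $n^{-2}$. A union bound finishes the proof. $\square$

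**Proof of Lemma 4:**

We first record a smoothing property, valid for any fixed $t$ and any law of $N$. Condition on $N$, the $\Xi_i$, and the deviations of the normal variables $G_{1i},G_{2i}$ from their two sample means. These determine $x=(x_0,x_1,x_2,x_3)$. The conditional law $Q_x$ of $\mathcal O(t)$ is that of
$$\big(\lambda(x_0+\sqrt{x_1}G_1),\ \lambda(x_0+\sqrt{x_1}G_2),\ \lambda^2x_2,\ r\lambda x_3\big).$$
Suppose $(x_1,x_2,x_3)$ lies in a small fixed ball $\mathcal B$ about $(1,2,\tau)$. Use the coordinates $(\mathcal O_1/\sqrt{\mathcal O_3},\mathcal O_2/\sqrt{\mathcal O_3},\log\mathcal O_3,\log\mathcal O_4)$. In them, $Q_x$ is the product of two $N(x_0/\sqrt{x_2},x_1/x_2)$ laws and the translates of $\chi$ by $\log x_2$ and $\log x_3$. Differentiating this density gives two facts.

(F1) For $|g|\le1$, the function $F(x)=\int g\,dQ_x$ is smooth. Its derivatives of order $j$ are bounded by $C_j(1+|x_0|)^j$, uniformly in $g$.

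(F2) If $x_0=x_0'$, the squared Hellinger distance between $Q_x$ and $Q_{x'}$ is at most $C(1+x_0^2)|x-x'|^2$.

Now let $t=0$ and let $N$ be Poisson. Put
$$V=(1,\Xi,T^\circ,Y^\circ,Y^{\circ2},T^\circ Y^\circ,T^\circ Y^{\circ2}),\qquad S_\epsilon=\epsilon\Big(\sum_{i\le N}V_i-mEV\Big).$$
Every moment of $S_\epsilon$ is bounded uniformly in $\epsilon\le1$. We have $(x_1,x_2,x_3)=y(EV+\epsilon S_\epsilon)$ for a map $y$ that is smooth near $EV$, with $y(EV)=(1,2,\tau)$. Also $x_0=x_1S_\epsilon^\Xi$, where the superscript denotes the $\Xi$ coordinate.

Modify $y$ outside a neighborhood of $EV$ so that it is smooth, has bounded derivatives, and takes values in $\mathcal B$. By Markov's inequality this changes the expectation by $O(\epsilon^{K+1})$. Taylor's formula and (F1) then give
$$Eg\{\mathcal O(0)\}=\sum_{j=0}^K\epsilon^jEF_j(S_\epsilon)+O(\epsilon^{K+1}).$$
The functions $F_j$ do not depend on $\epsilon$, and they and all their derivatives are polynomially bounded, uniformly in $g$. In particular,
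$$F_0(S)=F(S^\Xi,1,2,\tau),\qquad F_1(S)=(S^\Xi\partial_0F+\partial_1F)\dot y_1+(\partial_2F)\dot y_2+(\partial_3F)\dot y_3 .$$
Here $\dot y=Dy(EV)S$, and the derivatives of $F$ are evaluated at $(S^\Xi,1,2,\tau)$.

We next expand $EF_j(S_\epsilon)$. The vector $S_\epsilon$ is the time-one value of a compensated compound Poisson process, with semigroup $P^\epsilon_u$ and generator
$$\mathcal L_\epsilon f(x)=\epsilon^{-2}E\{f(x+\epsilon V)-f(x)-\epsilon V\cdot\nabla f(x)\}.$$
Let $P_u^0$ be the Gaussian semigroup with generator $\mathcal L_0=\frac12E(V\cdot\nabla)^2$, and let $S_0\sim N(0,EVV^T)$. On functions with polynomially bounded derivatives of all orders,
$$\mathcal L_\epsilon-\mathcal L_0=\sum_{i=1}^K\frac{\epsilon^i}{(i+2)!}E(V\cdot\nabla)^{i+2}+O(\epsilon^{K+1}),$$
where the remainder obeys polynomial bounds of the same kind. All these operators commute. So the $i$th derivative of $u\mapsto P_u^\epsilon P^0_{1-u}f(0)$ is $P_u^\epsilon P^0_{1-u}(\mathcal L_\epsilon-\mathcal L_0)^if(0)=O(\epsilon^i)$. Taylor's formula on $0\le u\le1$ yields
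$$Ef(S_\epsilon)=\sum_{i=0}^K\frac1{i!}E(\mathcal L_\epsilon-\mathcal L_0)^if(S_0)+O(\epsilon^{K+1}).$$
This establishes an expansion in powers of $\epsilon$. Its constant term is $EF(S_0^\Xi,1,2,\tau)$ with $S_0^\Xi\sim N(0,1)$, which does not depend on $\theta$. Its linear coefficient is $\frac16E\Xi^3\,E\partial_0^3F+EF_1(S_0)$.

Differentiating $y$ shows that the linear forms $\dot y_1,\dot y_2,\dot y_3$, evaluated at $V$, are
$$-1,\qquad Y^{\circ2}-4,\qquad (T^\circ Y^{\circ2}-2T^\circ-2Y^\circ-\theta\tau)/\theta .$$
At $S_0$, their covariances with $S_0^\Xi$ are the means of these three quantities multiplied by $\Xi$. By (2), these are $0$, $\theta\tau$ and $(E\Xi^4-3)/\theta=0$. Conditioning the normal vector $S_0$ on $S_0^\Xi$, we find that the linear coefficient equals
$$\theta\tau\,E\big(\partial_0^3F/6+S_0^\Xi\,\partial_2F\big).$$
This has the form $\theta\Lambda_1(g)$. $\square$

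**Proof of Proposition 1:**

The numbers $l_k,\lambda_k,c_k,\alpha,\sigma$ are bounded above and below by positive absolute constants. The diagonal entries of $\Sigma$ are $ET^2$ and $c_k^2/\lambda_k^2$, and $\mathrm{var}(Y|X)$ is bounded below. Within each stratum and the reference group, $T$ and $\varepsilon$ are uniformly sub-Gaussian. Also $z_k^2\le Cp/\varphi$ and $z_k^2m_k/n\le C$. Conditioning on the group verifies (R). By (3), $|u_1-u_0|$ is a positive constant, depending only on $K$, times $q/n$. This gives the claims about $M_0$ and $\beta_1=b_j-b_0$.

Subtracting $b_0T$ shifts $\hat\beta_1$ by the same constant under both priors and leaves $\hat V$ unchanged. We may therefore work with the response before this subtraction. Since $m_k\ge\varphi n^\kappa/4$, all groups are nonempty with probability tending to one.

*Step 1: the output.* Let $N_k$ be the size of stratum $k$. There, put $w_i=T_i-\bar T_k$ and $e_i=Y_i-\bar Y_k$. In the reference group, put $w_i=T_i$ and $e_i=Y_i$. Write
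$$D=\sum_iw_i^2,\qquad t=\hat\beta_1=D^{-1}\sum_iw_ie_i,\qquad H=\sum_i\hat e_i^2w_i^2 .$$
Then $\hat e_i=e_i-tw_i$ and $\hat\beta_{k+1}=(\bar Y_k-t\bar T_k)/z_k$. The vector $(\mathbf X^T\mathbf X)^{-1}X_i$ has first coordinate $w_i/D$, and its coordinate $k+1$ is
$$\frac{\mathbf 1(i\in k)}{N_kz_k}-\frac{\bar T_k}{z_k}\,\frac{w_i}D .$$
It follows that $(\hat\beta,\hat V)$ is a function of
$$\Gamma=\Big(\frac{D-n}{\sqrt n},\ \frac{tD}{\sqrt n},\ \frac Hn\Big)$$
and of the $q$ vectors
$$\Big(\frac{\sqrt n\,\bar T_k}{z_k},\ \frac{\sqrt n\,\bar Y_k}{z_k},\ \frac{n\sum_{i\in k}\hat e_i^2}{N_k^2z_k^2},\ \frac{\eta\sqrt n\sum_{i\in k}\hat e_i^2w_i}{N_kz_k}\Big).$$
This function depends only on $n$ and $\eta$. Since $\eta c_k^2\sqrt{m_k}=r_k/\theta_k$, the $k$th vector is exactly $\mathcal O_k(t)$ of (7). Note that $t=\Gamma_2/(\sqrt n+\Gamma_1)$.

*Step 2: replacing $\Gamma$ by independent noise.* Let $n_0$ be the size of the reference group. Within it, put $G_0=\sqrt{n_0}\,\bar G$ and $SS=\sum_i(G_i-\bar G)^2$. Let $\mathcal G$ be generated by the stratum parameters, all group labels, the data in the strata, and $SS$. Given $\mathcal G$, the vector $(\omega,\sigma,G_0)$ keeps its uniform and standard normal law.

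Put $\varrho=n_0/\{n(1-\varphi')\}=1+o_P(1)$. By (4),
$$\Gamma_1=a_1+\varrho\,\omega,\qquad \Gamma_2=a_2+\varrho\,b_j\omega+\sqrt{n_0/n}\;\sigma G_0 ,$$
where $a_1,a_2$ are the $\mathcal G$-measurable values obtained on setting $\omega=\sigma=0$. With that setting,
$$\sqrt n\,a_1=\Big(\sum_iT_i^2-nET^2\Big)+\Big(2nu_j-\sum_kN_k\bar T_k^2\Big),$$
$$\sqrt n\,a_2=\Big(\sum_iT_iY_i-nETY\Big)+\Big(nu_j-\sum_kN_k\bar T_k\bar Y_k\Big).$$
Given the parameters, the first brackets are centered and have variance $O(\varphi n)$, because $T^2$ and $TY$ are then constant on the reference group. Given also the counts, the summands in the second brackets are independent over $k$, with bounded variances and means $2c_k^2$ and $c_k^2$. Since $\sum_kc_k^2=nu_j+O_P(\sqrt q)$, the second brackets are $O_P(\sqrt q)$. Thus $a_1$ and $a_2$ are $O_P(\sqrt\varphi)+o_P(1)$.

The third coordinate is
$$\Gamma_3=\sigma^2\frac{SS}n+\frac{n_0}n\Big(\mu+\frac{\sigma G_0}{\sqrt{n_0}}-t\alpha^2\Big)^2+\frac1n\sum_{i\in\text{strata}}w_i^2(e_i-tw_i)^2 .$$
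Here $SS/n=1-\varphi'+o_P(1)$. The last term is a quadratic in $t$ whose $\mathcal G$-measurable coefficients have expected absolute value $O(\varphi)$. Both $\mu$ and $\alpha^2$ are affine in $\omega$, with slopes $O(n^{-1/2})$.

Fix a box $[1,2]^2\times[-A,A]$. On it, the map $(\omega,\sigma,G_0)\mapsto\Gamma$ is therefore within $O_P(\sqrt\varphi)+o_P(1)$, in $C^1$ norm, of the diffeomorphism $(\omega,\sigma G_0,\sigma^2)$. The $O_P$ bound does not depend on $K$. When maps converge to a diffeomorphism in $C^1$ on such a box, the images of a continuous density converge in total variation, by the change-of-variables formula and Scheffé's lemma.

Choose $A$ large and then $\varphi\le1/20$ small. For large $n$, the conditional law of $\Gamma$ given $\mathcal G$ is then within expected total variation $1/20$ of the law of $(\omega,\sigma G_0,\sigma^2)$. At this cost, we replace $\Gamma$ by a vector with the latter law, independent of $\mathcal G$. That law is the same under both priors.

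*Step 3: replacing $t$ by zero.* Now $t$ is independent of the strata and is $O_P(n^{-1/2})$. Consider $N_k/m_k$ and the sample moments of $(T^\circ,Y^\circ)$ of degree at most three in stratum $k$. The probability that one of these deviates from its population value by a fixed amount is $O(m_k^{-i})$ for every $i$. A union bound shows that, with probability tending to one, every stratum has $(x_1,x_2,x_3)\in\mathcal B$ at both $t$ and $0$, and the two values differ by at most $C|t|$.

Condition on $\Gamma$, the types, and the variables used to define $Q_x$ in the proof of Lemma 4. The vectors $\mathcal O_k$ are then independent. By (F2), the squared Hellinger distance between their joint laws at $t$ and at $0$ is at most
$$Ct^2\sum_k(1+x_{0k}^2)=O_P(q/n)=o_P(1).$$
So replacing every $\mathcal O_k(t)$ by $\mathcal O_k(0)$ costs $o(1)$ in total variation.

*Step 4: independent counts.* Given the types, $\sum_kN_k$ is Binomial$(n,\varphi')$. This law is within total variation $\varphi'$ of Poisson$(n\varphi')$ (Barbour and Hall, 1984). Given the total, the allocation to strata is multinomial. At a cost of at most $1/20$, we may therefore take the $N_k$ to be independent Poisson$(m_k)$ variables. After averaging over types, the vectors $\mathcal O_k(0)$ are i.i.d. and independent of $\Gamma$.

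*Step 5: matching.* Apply Lemma 4 with $\epsilon=l\eta$ and integrate against $\nu$. By (3), only the remainder survives. The laws of one $\mathcal O_k(0)$ under the two priors thus differ by $O(\eta^{K+1})$ in total variation. The joint laws differ by
$$O(q\eta^{K+1})=O\big(n^{1-\kappa(K+1)/2}\big)=o(1).$$
Adding the costs of Steps 2 to 4 under both priors gives $1/5+o(1)$. $\square$

**Proof of Proposition 2:**

Here $\Sigma=\mathrm{diag}\{2,I_{s-1},(1-2\pi)I_{p-s}\}$ and $E(\varepsilon^2|X)\ge1$. Since $1/(\pi p)=4/s$, the variable $R$ is uniformly sub-Gaussian within each group. The Cauchy–Schwarz inequality within groups then gives (R).

Let $\mathbf f=(f_i)$ and $\mathbf G=(G_i)$, and put $g=(\mathbf X^T\mathbf X)^{-1}\mathbf X^T\mathbf f$. Let $N_+$ and $N_-$ be the sizes of the first two groups. Let $Q$ be the squared length of the projection of the vector of $N_+$ ones on the $s-1$ columns formed by $Z$. Partialling out these columns gives
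$$g_1=\sqrt\pi\,\frac{N_+-N_--Q}{N_++N_--Q}.$$
By (1), $s\prec n\pi$. Given $N_+\ge s$, rotational invariance shows that $Q/N_+$ is Beta$\{(s-1)/2,(N_+-s+1)/2\}$. Hence $Q=s-1+O_P(\sqrt s)$. Also $N_\pm=n\pi+O_P(\sqrt{n\pi})$, and therefore $g_1=-b+O_P(n^{-1/2})$. Lemma 1(a) and $|\mathbf f|^2\le n$ give $|g|=O_P(1)$.

Condition on $\mathbf X$, $\mathbf f$, and the component of $\mathbf G$ orthogonal to the columns of $\mathbf X$. The two models in (6) then have the same $\hat e\hat e^T$. The vector $v=(\mathbf X^T\mathbf X)^{-1}\mathbf X^T\mathbf G$ is conditionally $N\{0,(\mathbf X^T\mathbf X)^{-1}\}$ and independent of $\gamma$. The two estimates are
$$(0,\gamma,0)+ag+v\qquad\text{and}\qquad(-2ab,\gamma,0)-ag-v .$$
Since $v$ is symmetric, their conditional laws differ by the translation $2a(g_1+b,g_2,\dots,g_p)$. Moreover $g_j=0$ for $j>s$.

Absorb the first coordinate of the translation into $v$, and coordinates $2,\dots,s$ into $\gamma$. The normal shift formula and the finite Fisher information of $\gamma$ bound the conditional total variation distance by
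$$Ca\big\{|g_1+b|\,(n\hat\Sigma_{11})^{1/2}+|g|\big\}=a\,O_P(1).$$
The law of the $O_P(1)$ factor does not depend on $a$. Take $a=\delta/(2b)$, which is at most $c$ by (5). For $c\le1$ and large $n$, both models lie in $\mathcal P(s,\delta)$, and their true models differ. For small $c$ the total variation distance is eventually at most $2\zeta$. This proves (i).

For (ii), Lemma 3 shows that $\{j:|\tilde\beta_j|>\delta/2\}$ is uniformly consistent. Given $\mathcal I_2$, choose one of the two possible data sets by a fair coin and apply this rule. The error probability is at most $\frac12+o(1)$, which matches (i). $\square$

**Proof of Theorem 2:**

Write $\Delta=\hat\beta-\beta=\Sigma^{-1}\xi+\Delta'$, where $\Delta'=-\hat\Sigma^{-1}(\hat\Sigma-\Sigma)\Sigma^{-1}\xi$. By Lemma 1, $|\Delta'|=O_P(p/n)$ and $|\Delta|_\infty=O_P(\delta_1)$.

In cases (a), (b) and (c), let $A$ be $I$, $\Sigma J^{-1}\Sigma$ and $\Sigma$, respectively. Let $\Pi$ be the projection on $\Theta_{M_0}$ that is orthogonal for the inner product given by $A$. Put
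$$B=\Pi\Sigma^{-1},\qquad B'=(I-\Pi)\Sigma^{-1},\qquad b^*=\beta+B\xi,\qquad v=AB'\xi .$$
These matrices have bounded norms, and $B$ has rank at most $s$. We have $b^*\in\Theta_{M_0}$, and $v$ vanishes on $M_0$. By Lemma 1(b), $|b^*-\beta|_\infty$ and $|v|_\infty$ are $O_P(\delta_3)$. It remains to bound
$$v'=\hat A(\hat\beta-b^*)-v=(\hat A-A)B'\xi+\hat A\Delta' .$$

*Case (a).* Here $v'=\Delta'$, so $|v'|=O_P(p/n)$.

*Case (c).* Since $\hat\Sigma\Delta=\xi$, we have $v'=-(\hat\Sigma-\Sigma)B\xi$. Lemma 1(c) gives $|v'|=O_P(\sqrt{ps}/n)$.

*Case (b).* Here $\hat A=\hat\Sigma\hat J^{-1}\hat\Sigma$, where $\hat J=n^{-1}\sum_i\hat e_i^2X_iX_i^T$. The restriction on $p$ gives $\max_i|X_i^T\Delta'|=O_P(p^{3/2}\sqrt{\log n}/n)=o_P(1)$. With Lemma 1(b), this yields $\max_i|\hat e_i-\varepsilon_i|=o_P(1)$. Hence $\|\hat J-J\|=o_P(1)$, by the Cauchy–Schwarz inequality and Lemma 1(a). Next,
$$\hat A-A=\hat\Sigma\hat J^{-1}(\hat\Sigma-\Sigma)-\hat\Sigma\hat J^{-1}(\hat J-J)J^{-1}\Sigma+(\hat\Sigma-\Sigma)J^{-1}\Sigma .$$
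By Lemma 1(c), it suffices to show $|(\hat J-\tilde J)z|=O_P(p/n)$ for $z=J^{-1}\Sigma B'\xi$. Since $\hat e_i^2-\varepsilon_i^2=-(\hat e_i+\varepsilon_i)X_i^T\Delta$, the Cauchy–Schwarz inequality gives
$$|(\hat J-\tilde J)z|^2\le2\|\hat J+\tilde J\|\;n^{-1}\sum_i(X_i^T\Delta)^2(X_i^Tz)^2 .$$
The last average is at most
$$2n^{-1}\sum_i(X_i^T\Sigma^{-1}\xi)^2(X_i^Tz)^2+2\|\hat\Sigma\|\,|\Delta'|^2\max_i(X_i^Tz)^2 ,$$
which is $O_P(p^2/n^2)$ by Lemma 1(b). Thus $|v'|=O_P(p/n)$.

In every case, with probability tending to one, Lemma 2 applies with a fixed $a>0$ and $\lambda=O_P(\delta_k)$. Since $n\lambda^2=o_P(h_n)$ and $h_n\prec n\delta^2$, its lower bound is positive simultaneously for all $(i,j)\ne(0,0)$.

In cases (a) and (b), the numbers $nU_{jj}$ lie between fixed positive constants with probability tending to one, and $|\Delta|_\infty=o_P(\delta)$. The largest absolute Z-statistics are then exactly those indexed by $M_0$. So $M_0$ belongs to the Z-scope. $\square$

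**Proof of Theorem 1:**

For (ii) with $k=1$ or $2$, apply Theorem 2(a) or (c) with $h_n=n\delta\delta_k$. For $k=3$, threshold the estimator of Lemma 3 at $\delta/2$.

For (i), first let $X\sim N(0,I_p)$, and consider the $p$ models in which $Y$ is $\delta$ times one coordinate of $X$ plus independent standard normal noise. The Kullback–Leibler divergence between the sample distributions of any two is $n\delta^2$. For every $k$, Fano's inequality gives
$$\mathrm{err}_k(\delta)\ge1-(n\delta^2+\log2)/\log p .$$
By (1), this exceeds $1/3$ for large $n$ when $\delta\le\frac12\sqrt\kappa\,\delta_3$.

Proposition 1 gives $\mathrm{err}_1(\delta)\ge2/5-o(1)$ when $\delta$ is at most a small multiple of $p/n$. Proposition 2(i) gives the same bound for $\mathrm{err}_2$ when $s\ge2$ and $\delta$ is at most a small multiple of $\sqrt{ps}/n$. When $s=1$, we have $\delta_2\le2\delta_3$. Each of $\delta_1$ and $\delta_2$ is at most twice the larger of its two terms, so these bounds together prove (i). $\square$
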